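# Byzantine-Robust Distributed Sampling with Order-Optimal Accuracy via Matched Momentum Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bayesian inference on distributed data requires samples from a distribution whose potential is the average of the workers' losses. Existing guarantees for distributed Langevin samplers assume honest workers. We study how accurately one can sample, and at what cost, when $f$ of the $n$ workers are Byzantine. We propose a sampler that uses stochastic gradients of any batch size and biased compressors. Workers transmit compressed momentum, and the server passes its Gaussian noise through the same momentum filter, so that averaging weakens the attack without distorting the target. Under a log-Sobolev inequality with constant $\mu$, the Kullback–Leibler (KL) error approaches $\kappa G^2/(2\mu)$, where $G^2$ bounds the heterogeneity and $\kappa$ is the robustness coefficient of the aggregation rule. The noise-dependent part of the gradient complexity has no polynomial dependence on the dimension. Two lower bounds hold for all algorithms. When $f/n$ is bounded away from $1/2$, they show that this accuracy is optimal up to a constant, and that the leading complexity term is optimal up to the condition number and logarithms. They also show that a single Byzantine worker raises the cost of total variation error $\varepsilon$ from order $1/\varepsilon$ to order $1/\varepsilon^2$.

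**Index Terms**—Distributed sampling, Byzantine robustness, communication compression, Langevin dynamics, lower bounds.

## I. Introduction

Many uses of a learned model call for a measure of uncertainty as well as a point estimate. The Bayesian approach supplies one through samples from a posterior. When the data cannot be pooled, a server must produce these samples from the gradients that workers report over a network [10]–[13].

Such a system has two weak points. First, faulty or malicious (Byzantine) workers can falsify their reports, and one of them suffices to move an average anywhere. Second, samplers take many small steps, which makes dense messages and large batches expensive.

For optimization, Liu, Li, Yi, and Johansson [1] address both points by *compressed momentum filtering*. Each worker averages its stochastic gradients with momentum, error feedback keeps a copy of that momentum at the server, and a robust rule aggregates the copies. Averaging narrows the spread of the honest messages, which leaves an attacker less room to hide.

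Sampling appears to resist this idea. An optimizer slows down as it converges, so its old gradients stay useful. A sampler keeps moving in all $d$ coordinates, and an average of old gradients changes its stationary distribution. This leads to the question studied here: *what are the best possible accuracy and the gradient cost of sampling with Byzantine workers?*

### A. Related Works

*1) Byzantine-robust optimization:* Worker momentum was shown to be a provable defense in [2]. Under heterogeneity, an error of order $(f/n)G^2$ is unavoidable and attainable [3], [4]. Complexity bounds for methods built on robust aggregation are given in [5]. The method of [1] combines these results with EF21 [7] and its momentum variant [8], and [6] adds a second momentum stage. These works concern minimizers and stationary points.

*2) Distributed and robust sampling:* QLSD [10], Langevin-MARINA [11], and ELF [12] compress the messages of Langevin algorithms, and [13] reduces the number of rounds with Hamiltonian dynamics. None of them treats attacks.

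The closest robust sampler is Rob-ULA [14]. It applies a robust full-batch gradient estimator to contaminated data on one machine and has Wasserstein guarantees for strongly log-concave targets. The median posterior [15] resists outliers by changing the target. Analyses of Langevin algorithms with inexact gradients [16], [17] can be combined with robust aggregation. This gives an accuracy of the right order, but it needs a large batch at every step. We know of no earlier minimax analysis of sampling with Byzantine workers.

*3) Sampling without attacks:* With exact gradients, the dimension dependence has recently fallen to $d^{1/3}$ [18] and $d^{1/5}$ [19] at high accuracy. It is $d^{o(1)}$ for well-conditioned targets at constant accuracy [20]. With unbiased stochastic gradients, total variation (TV) error $\varepsilon$ costs $\mathrm{polylog}(1/\varepsilon)$ queries under light tails and $\widetilde O(1/\varepsilon)$ under bounded variance [21]. These guarantees assume exact or unbiased gradients, and robust aggregation provides neither.

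### B. Main Contributions

*1) A robust sampler with compressed momentum:* We show that momentum can be used as part of the sampling dynamics, so that its lag causes no bias. The costs of suppressing gradient noise and of discretizing the dynamics then add. With robust minibatches they multiply.

*2) Order-optimal accuracy:* The KL error can be made arbitrarily close to $\kappa G^2/(2\mu)$. No algorithm can guarantee less than $\frac{f}{n-2f}\,G^2/(2\mu)$.

*3) A lower bound specific to sampling:* KL error $\varepsilon$ requires $\Omega(f\sigma^2/(n\mu\varepsilon))$ stochastic gradients per worker, even with identical data distributions and unlimited communication. In particular, the rates of [21] cannot survive one Byzantine worker.

Table I summarizes the comparison. Section II states the problem, Section III gives the algorithm and its rate, and Section IV gives the lower bounds. Section V concludes. The study is theoretical, and the proofs are in the appendices.

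**TABLE I.** Cost per worker of reaching KL error "Accuracy" $+\,\varepsilon$, omitting constants and logarithms in the costs. Here $L$ is the smoothness constant, $\sigma^2$ the gradient variance, $\alpha$ the compression parameter, $\lambda>0$ any fixed number, and $\chi=(Ld/(\mu\varepsilon))^{1/3}$.

| Method | Attacks? | Gradients | Messages | Accuracy |
|---|---|---|---|---|
| D-ELF [12] | no | $\frac{L^2d}{\alpha^2\mu^2\varepsilon}$ (exact) | $\frac{L^2d}{\alpha^2\mu^2\varepsilon}$ | $0$ |
| Langevin with robust minibatches$^{(1)}$ | yes | $\frac{L^2d}{\mu^2\varepsilon}\big(1+\frac{\kappa\sigma^2}{\mu\varepsilon}\big)$ | $\frac{L^2d}{\mu^2\varepsilon}$ (dense) | $O\big(\frac{\kappa G^2}{\mu}\big)$ |
| Byz-EF21-MFS (this work) | yes | $\frac L\mu\big(\chi+\frac{\kappa\sigma^2}{\mu\varepsilon}\big)$ | $\frac{L\chi}{\alpha\mu}$ | $(1+\lambda)\frac{\kappa G^2}{2\mu}$ |
| Lower bound (this work) | yes | $\frac fn\frac{\sigma^2}{\mu\varepsilon}$ (at $G=0$) | – | $\frac{f}{n-2f}\frac{G^2}{2\mu}$ |

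$^{(1)}$ A reference point obtained by inserting the aggregation error into analyses such as [16], [17]. It is not stated in those works.

## II. Problem Statement and Preliminaries

A server communicates with $n$ workers. Worker $i$ draws samples from a distribution $\mathcal D_i$ and has a differentiable loss $\mathcal L_i(x)=\mathbb E_{\xi\sim\mathcal D_i}\ell(x,\xi)$ on $\mathbb R^d$.

A fixed, unknown set of $f$ workers is Byzantine, where $1\le f<n/2$. These workers may collude and send anything. They know all the losses and everything generated so far, but not future random draws. Let $\mathcal H$ be the set of honest workers and $m=n-f$. The target is

$$\pi(x)\propto e^{-V(x)},\qquad V=\frac1m\sum_{i\in\mathcal H}\mathcal L_i .$$

For a random vector $X$, we write $\mathrm{KL}(X\|\pi)$ for the divergence of its law from $\pi$.

**Definition 1 ($(f,\varepsilon)$-robust sampler).** An algorithm is an $(f,\varepsilon)$-robust sampler if its output $\hat y$ satisfies $\mathrm{KL}(\hat y\|\pi)\le\varepsilon$ for every set of $f$ Byzantine workers and every strategy they use.

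*a) Robust aggregation:* The server combines messages with a rule of the following kind [4].

**Definition 2 ($(f,\kappa)$-robustness).** A rule $F$ is $(f,\kappa)$-robust if, for all $g=(g_1,\dots,g_n)$ and every $S\subseteq[n]$ of size $m$,

$$\|F(g)-\bar g_S\|^2\le\frac\kappa m\sum_{i\in S}\|g_i-\bar g_S\|^2,\qquad \bar g_S=\frac1m\sum_{i\in S}g_i.$$

By [4], every such rule has $\kappa\ge\kappa_*:=f/(n-2f)$, and the coordinate-wise trimmed mean (CWTM) has $\kappa=6\kappa_*(1+\kappa_*)$. In particular, $\kappa\ge1/m\ge1/n$.

*b) Communication compression:* As in [1], only messages sent to the server are compressed.

**Definition 3 (Contractive compressor).** A possibly random map $\mathcal C$ is contractive with parameter $\alpha\in(0,1]$ if $\mathbb E\|\mathcal C(z)-z\|^2\le(1-\alpha)\|z\|^2$ for all $z$.

For example, $\mathrm{Top}_k$ has $\alpha=k/d$.

*c) Cost of the direct approaches:* An attacker can turn honest noise of variance $\sigma^2$ into a bias of squared size about $\kappa\sigma^2$. KL error $\varepsilon$ tolerates a squared bias of about $\mu\varepsilon$. Each aggregated vector should therefore average about $\kappa\sigma^2/(\mu\varepsilon)$ gradients. Minibatches pay this price at every step.

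Momentum shares the price among many steps, but it lags. Suppose that we add white noise to the method of [1]. For $V=\|x\|^2/2$ and a momentum with memory $\tau$, the continuous-time dynamics without attacks are

$$dx=-v\,dt+\sqrt2\,dW,\qquad \tau\,dv=(x-v)\,dt.$$

The stationary law of $x$ is $\mathcal N(0,(1+\tau)I)$, whose KL error is about $d\tau^2/4$. The memory must then shrink like $\sqrt{\varepsilon/d}$, and the dimension again multiplies the noise term.

## III. Communication-Efficient and Byzantine-Robust Distributed Sampling

### A. Algorithm description

Our method, Byz-EF21-MFS (matched-filter sampler), has an inner and an outer loop. Define

$$\pi_\tau=\pi*\mathcal N(0,\tau I),\qquad \pi_{y,\tau}(x)\propto\exp\Big(-V(x)-\frac{\|x-y\|^2}{2\tau}\Big).$$

The inner loop approximately samples $\pi_{y,\tau}$. It starts from the underdamped Langevin diffusion

$$dX_s=P_s\,ds,\qquad dP_s=-\big(X_s-y+\tau\nabla V(X_s)+2P_s\big)ds+2\sqrt\tau\,dW_s, \tag{1}$$

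which leaves $\pi_{y,\tau}\otimes\mathcal N(0,\tau I)$ invariant [28]. With $\phi(s)=se^{-s}$, variation of constants gives

$$X_s=y+I_s+\zeta_s-\tau\int_0^s\phi(s-r)\nabla V(X_r)\,dr, \tag{2}$$

where

$$I_s=e^{-s}\big[(1+s)(X_0-y)+sP_0\big],\qquad \zeta_s=2\sqrt\tau\int_0^s\phi(s-r)\,dW_r .$$

The term $I_s$ decays, and the server can generate $\zeta_s$ by itself. The losses enter only through the last integral in (2). That integral is the gradient after two stages of exponential averaging, so it is a momentum variable that each worker can compute for its own loss.

---

**Algorithm 1** Filter$(y,\tau)$

**Input:** anchor $y$, variance $\tau$, momentum coefficient $\eta$, batch size $b$, rule $F$, compressor $\mathcal C$.

**Initialization:** Set $K=\lceil\frac2\eta\log\frac1{\eta^3L\tau}\rceil$ and $R=\lceil\frac1\alpha\log\frac{2n(1+\kappa)}{\eta^3}\rceil$. The server independently draws a Brownian motion $W$ and times $s_k$ uniform on $[k\eta,(k+1)\eta]$, for $0\le k\le K$. Set $u_i^{(0)}=v_i^{(0)}=g_i^{(0)}=0$ and $x^{(0)}=y+\zeta_{s_0}$.

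**For** $k=0,\dots,K-1$:

1. The server broadcasts $x^{(k)}$ and $\Delta_k=s_{k+1}-s_k$.
2. Each honest worker computes the average $\hat\nabla_i^{(k)}$ of $b$ fresh stochastic gradients at $x^{(k)}$.
3. It updates $u_i^{(k+1)}=e^{-\Delta_k}\big(u_i^{(k)}+\eta\hat\nabla_i^{(k)}\big)$ and $v_i^{(k+1)}=e^{-\Delta_k}v_i^{(k)}+\Delta_ku_i^{(k+1)}$.
4. Starting from $g_i=g_i^{(k)}$, it repeats $R$ times: send $\mathcal C(v_i^{(k+1)}-g_i)$ and add this message to $g_i$. The result is $g_i^{(k+1)}$.
5. The server adds the received messages to its copies of $g_1,\dots,g_n$ and sets $x^{(k+1)}=y+\zeta_{s_{k+1}}-\tau F(g^{(k+1)})$.

**Output:** $x^{(K)}$.

---

**Algorithm 2** Byz-EF21-MFS

**Input:** random initial point $x_{\rm in}$, variance $\tau_0$, integers $N$ and $J$. Each $z$ below is a fresh $\mathcal N(0,I)$ vector.

**Initialization:** $y^{(0)}=x_{\rm in}+\sqrt{\tau_0}\,z$.

**For** $t=0,\dots,N+J-1$:

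1. Compute $\hat x=\text{Filter}(y^{(t)},\tau_t)$, and then draw $z$.
2. If $t<N$, set $y^{(t+1)}=\hat x+\sqrt{\tau_t}\,z$ and $\tau_{t+1}=\tau_t$.
3. If $t\ge N$, set $y^{(t+1)}=\frac12\big(y^{(t)}+\hat x+\sqrt{\tau_t}\,z\big)$ and $\tau_{t+1}=\tau_t/2$.

**Output:** $\hat y=y^{(N+J)}$.

---

Three features drive the analysis. *First*, the robust rule acts on error-feedback copies of the workers' momentum, which is the idea of [1]. Each copy averages about $b/\eta$ gradients. *Second*, the gradients and the injected noise pass through the same kernel $\phi$. By (2), the lag of the momentum is then part of an exact sampler. *Third*, the vector $z$ is drawn after the Byzantine workers have acted. It converts their displacement of $\hat x$ into a controlled KL error.

The other components come from earlier work. The first $N$ outer steps form a proximal sampler [22], [23], and the last $J$ are a dyadic form of stochastic localization [26]. Random query times are taken from [24], repeated compression from [9], and two-stage momentum from [6], [8].

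### B. Rate of convergence

The proof couples Algorithm 1 with a stationary solution of (1). The distance between them is governed by the aggregation error (Lemma 4) and the momentum deviation (Lemma 5). These errors feed back into the distance with a gain of order $L\tau$, so they remain controlled (Lemma 6). A descent lemma for the KL divergence (Lemma 2) then handles the outer loop.

**Assumption 1 (Smoothness and isoperimetry).** The gradient $\nabla V$ is $L$-Lipschitz. For some $0<\mu\le L$, every law $\nu$ with a smooth positive density relative to $\pi$ satisfies the log-Sobolev inequality

$$\mathrm{KL}(\nu\|\pi)\le\frac1{2\mu}\,\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2 .$$

The inequality holds for $\mu$-strongly convex potentials and, with a smaller constant, for their bounded perturbations. We do not assume convexity, or smoothness of the individual losses.

**Assumption 2 (Bounded heterogeneity).** For all $x$, $\frac1m\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla V(x)\|^2\le G^2$.

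**Assumption 3 (Bounded variance).** Honest workers draw independent samples. Their stochastic gradients are unbiased, and $\mathbb E\|\nabla_x\ell(x,\xi_i)-\nabla\mathcal L_i(x)\|^2\le\sigma^2$ for all $x$.

**Theorem 1.** Let Assumptions 1–3 hold, let $F$ be $(f,\kappa)$-robust, and let $\mathrm{KL}(x_{\rm in}\|\pi)\le D_{\rm in}<\infty$. Given $\varepsilon,\lambda\in(0,1]$ and $b\ge1$, set $\beta=\lambda/100$ and

$$\tau_0=\frac\beta L,\qquad \eta=\min\Big\{\beta,\ \frac{\beta b\mu\varepsilon}{250\kappa\sigma^2},\ \Big(\frac{\beta^2\mu\varepsilon}{4000Ld}\Big)^{1/3}\Big\},$$

$$N=\Big\lceil\frac{2}{\mu\tau_0}\log\Big(1+\frac{4D_{\rm in}}\varepsilon\Big)\Big\rceil,\qquad J=\Big\lceil\log_2\frac d\varepsilon\Big\rceil .$$

Then, under every Byzantine strategy, the output of Algorithm 2 satisfies

$$\mathrm{KL}(\hat y\|\pi)\le(1+\lambda)\frac{\kappa G^2}{2\mu}+\varepsilon. \tag{3}$$

The total number of inner steps is

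$$\widetilde O\left(\frac{L}{\lambda^2\mu}\Big[\frac{\kappa\sigma^2}{b\mu\varepsilon}+\Big(\frac{Ld}{\mu\varepsilon}\Big)^{1/3}\Big]\right). \tag{4}$$

In each step, a worker computes $b$ stochastic gradients and sends $\widetilde O(1/\alpha)$ compressed messages. Here $\widetilde O$ hides logarithms of $n$, $1+\kappa$, $1+D_{\rm in}$, $d/\varepsilon$, and $1/\eta$.

The proof is in Appendix A. The limiting error in (3) depends on neither the compressor nor the gradient noise. Pinsker's and Talagrand's inequalities turn (3) into TV and Wasserstein bounds. Taking $\lambda=1$ in (4) gives the following complexities.

**Corollary 1.** Let $\chi=(Ld/(\mu\varepsilon))^{1/3}$ and $b_*=\max\{1,\lceil\kappa\sigma^2/(\mu\varepsilon\chi)\rceil\}$. For every batch size $1\le b\le b_*$, Algorithm 2 is an $(f,\kappa G^2/\mu+\varepsilon)$-robust sampler using

$$\widetilde O\Big(\frac L\mu\Big[\frac{\kappa\sigma^2}{\mu\varepsilon}+\chi\Big]\Big)$$

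stochastic gradients per worker. For $b=b_*$, each worker sends $\widetilde O(L\chi/(\alpha\mu))$ compressed messages.

**Remark 1.** With exact gradients, the number of messages scales as $\alpha^{-1}(d/\varepsilon)^{1/3}$. The bound for D-ELF scales as $\alpha^{-2}d/\varepsilon$ without attacks [12]. We do not claim that the exponent $1/3$ is optimal, since smaller exponents are known without attacks [19], [20].

## IV. Optimality of the Guarantees

The next result, proved in Appendix B, allows unlimited computation and communication.

**Theorem 2.** Fix $d\ge1$, $1\le f<n/2$, $0<\mu\le L$, and $G,\sigma\ge0$. Consider any algorithm in which each honest worker accesses its distribution through at most $T$ samples. If it is an $(f,\varepsilon)$-robust sampler on every instance satisfying Assumptions 1–3, then

$$\varepsilon\ge\max\left\{\frac{f}{n-2f}\,\frac{G^2}{2\mu},\ \ \frac1{60}\min\Big\{1,\frac{f\sigma^2}{n\mu T}\Big\}\right\}. \tag{5}$$

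Moreover, the worst-case TV error of any algorithm with this sample budget is at least $0.095\min\{1,\sigma\sqrt{f/(n\mu T)}\}$, already for $G=0$.

The first term of (5) is the limiting error in (3) with $\kappa$ replaced by $\kappa_*$. Any gap in limiting accuracy therefore comes from the aggregation rule alone. For $f\le n/3$, CWTM has $\kappa\le36f/n$, which gives the following characterization.

**Corollary 2.** Let $1\le f\le n/3$ and $0<\varepsilon<1/60$.

1. If $\varepsilon<fG^2/(2n\mu)$, no $(f,\varepsilon)$-robust sampler exists for this class.
2. If $\varepsilon\ge72fG^2/(n\mu)$, one exists, and the smallest number $T^*$ of stochastic gradients per worker satisfies

$$\frac{f\sigma^2}{60\,n\mu\varepsilon}\le T^*\le\widetilde O\left(\frac L\mu\Big[\frac{f\sigma^2}{n\mu\varepsilon}+\Big(\frac{Ld}{\mu\varepsilon}\Big)^{1/3}\Big]\right).$$

The same holds, with other constants, whenever $f/n$ is bounded away from $1/2$. For $L/\mu=O(1)$, the two sides agree up to logarithms once the noise term dominates.

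**Remark 2.** In the optimization bound of [1], a single Byzantine worker changes the leading noise term only by a constant factor, because then $\kappa=O(1/n)$. In sampling it changes the exponent. For $G=0$ and $f=1$, Theorems 1 and 2 show that TV error $\varepsilon$ costs $\widetilde\Theta(\varepsilon^{-2})$ gradients when the other parameters are fixed. Without attacks, $\widetilde O(\varepsilon^{-1})$ suffice [21].

Light tails do not restore the polylogarithmic rate of [21]. Appendix B also gives a TV lower bound of $0.095\min\{1,f\sigma/(nT\sqrt\mu)\}$ for noise that is subexponential at scale $O(\sigma)$.

## V. Conclusion

Compressed momentum filtering extends from optimization to sampling when the server filters its own noise with the workers' momentum kernel. The resulting sampler attains the minimax accuracy $\Theta(fG^2/(n\mu))$ whenever $f/n$ is bounded away from $1/2$. For well-conditioned targets, its leading gradient cost is also optimal up to logarithms.

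Two questions remain open: whether the factor $L/\mu$ in the noise term is necessary, and what dimension dependence the lower-order term must have under attack.

## Appendix A: Proof of Theorem 1

### A. Key lemmas

The first three lemmas do not involve the workers. The argument for Lemma 1 is known [27]. Part (i) of Lemma 2 appears in [23], and parts (ii) and (iii) are instances of the shifted chain rule of [25]. We include the short proofs.

**Lemma 1 (Gradient moment).** Let $p\propto e^{-U}$ be a probability density with $\nabla U$ being $L'$-Lipschitz. For every law $\nu$,

$$\mathbb E_\nu\|\nabla U\|^2\le4L'\,\mathrm{KL}(\nu\|p)+2L'd .$$

*Proof.* Smoothness gives $-U(x)+\langle a,\nabla U(x)\rangle\le-U(x-a)+L'\|a\|^2/2$. Exponentiating and integrating over $x$ yields $\mathbb E_pe^{\langle a,\nabla U\rangle}\le e^{L'\|a\|^2/2}$. Averaging over $a\sim\mathcal N(0,I/(2L'))$ gives $\mathbb E_pe^{\|\nabla U\|^2/(4L')}\le2^{d/2}$. Now apply $\mathbb E_\nu h\le\mathrm{KL}(\nu\|p)+\log\mathbb E_pe^h$. ∎

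**Lemma 2 (Descent lemma).** Let $(Y,X,\hat X)$ be jointly distributed, with $X$ having law $\pi_{Y,\tau}$ given $Y$. Let $z\sim\mathcal N(0,I)$ be independent of them. Put $D=\mathrm{KL}(Y\|\pi_\tau)<\infty$ and $\delta^2=\mathbb E\|\hat X-X\|^2$. Then

- (i) $\mathrm{KL}(X\|\pi)\le D/(1+\mu\tau)$;
- (ii) $\mathrm{KL}(\hat X+\sqrt\tau z\,\|\,\pi_\tau)\le D/(1+\mu\tau)+\delta^2/(2\tau)$;
- (iii) $\mathrm{KL}\big(\tfrac12(Y+\hat X+\sqrt\tau z)\,\|\,\pi_{\tau/2}\big)\le D+\delta^2/(2\tau)$.

*Proof.* Let $X'\sim\pi$ and $Y'=X'+\sqrt\tau z'$, where $z'$ is an independent standard Gaussian. Given $Y'$, the law of $X'$ is $\pi_{Y',\tau}$. Hence $(X,Y)$ has density $h(y)$ relative to $(X',Y')$, where $h$ is the density of $Y$ relative to $\pi_\tau$. The divergence between the two pairs is therefore $D$.

(i) The density of $X$ relative to $\pi$ is $\tilde h(x)=\mathbb Eh(x+\sqrt\tau z')$. Up to a Gaussian factor, this is a Laplace transform that is finite almost everywhere. It is thus finite, positive, and smooth everywhere. Differentiation gives $\tau\nabla\log\tilde h(x)=\mathbb E[Y|X=x]-x$.

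A law with mean $x+a$ has divergence at least $\|a\|^2/(2\tau)$ from $\mathcal N(x,\tau I)$. The chain rule and Assumption 1 then give

$$D\ge\mathrm{KL}(X\|\pi)+\frac\tau2\,\mathbb E\|\nabla\log\tilde h(X)\|^2\ge(1+\mu\tau)\,\mathrm{KL}(X\|\pi).$$

(ii) Compare $(X,\hat X+\sqrt\tau z)$ with $(X',Y')$. By the chain rule and convexity, their divergence is at most

$$\mathrm{KL}(X\|\pi)+\mathbb E\,\mathrm{KL}\big(\mathcal N(\hat X,\tau I)\,\|\,\mathcal N(X,\tau I)\big)=\mathrm{KL}(X\|\pi)+\frac{\delta^2}{2\tau}.$$

Pass to the second marginals and use (i).

(iii) Append $\frac12(Y+\hat X+\sqrt\tau z)$ to $(X,Y)$, and append $\frac12(Y'+X'+\sqrt\tau z)$ to $(X',Y')$. The second of these vectors has law $\pi_{\tau/2}$. The argument in (ii) bounds the divergence between the triples by $D+\frac{\delta^2/4}{2(\tau/4)}$. Pass to the last marginals. ∎

**Lemma 3 (Removing the smoothing).** If $Ls<1/4$ and $\mathrm{KL}(\nu\|\pi_s)<\infty$, then

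$$(1-4Ls)\,\mathrm{KL}(\nu\|\pi)\le\mathrm{KL}(\nu\|\pi_s)+3Lsd .$$

*Proof.* Smoothness and a Gaussian integral give

$$\frac{\pi_s(y)}{\pi(y)}=\mathbb Ee^{V(y)-V(y+\sqrt sz)}\le(1-Ls)^{-d/2}\exp\frac{s\|\nabla V(y)\|^2}{2(1-Ls)}.$$

Hence $\mathrm{KL}(\nu\|\pi)\le\mathrm{KL}(\nu\|\pi_s)+Lsd+s\,\mathbb E_\nu\|\nabla V\|^2$. The log-Sobolev inequality gives $\pi$, and so $\pi_s$, sub-Gaussian tails. Thus $\nu$ has a finite second moment, and the right side is finite. Apply Lemma 1 and rearrange. ∎

For the next three lemmas, fix one call Filter$(y,\tau)$ with $\eta\le1/2$ and $L\tau<1/7$. Condition on everything that precedes the call.

For a random vector $Z$, write $[\![Z]\!]=(\mathbb E\|Z\|^2)^{1/2}$. For a family indexed by workers, write $[\![Z]\!]^2=\frac1m\sum_{i\in\mathcal H}\mathbb E\|Z_i\|^2$, and let $\bar Z$ be its honest average. Then $[\![\bar Z]\!]\le[\![Z]\!]$.

Unrolling line 3 of Algorithm 1 gives

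$$v_i^{(k)}=\sum_{j<k}w_{kj}\hat\nabla_i^{(j)},\qquad w_{kj}=\eta\,\phi(s_k-s_j).$$

On $[0,\infty)$, the kernel satisfies $\phi(s)\le\frac2ee^{-s/2}$, $|\phi'(s)|\le e^{-s/2}$, $\int\phi=1$, and $\int|\phi'|=2/e$. Consequently,

$$w_{kj}\le\eta e^{-(k-j)\eta/2},\qquad\sum_{j<k}w_{kj}^2\le\eta,\qquad\sum_{j<k}w_{kj}\le1+\eta. \tag{6}$$

The first bound uses $s_k-s_j\ge(k-j-1)\eta$, and the second follows from the first. The third follows by summing $w_{kj}\le\int_{j\eta}^{(j+1)\eta}(\phi+\eta|\phi'|)(s_k-r)\,dr$.

Define

$$a^{(k)}=\sum_{j<k}w_{kj}\nabla V(x^{(j)}),\qquad c_k=[\![g^{(k)}-v^{(k)}]\!],\qquad\sigma_\eta=\sigma\sqrt{\eta/b}.$$

**Lemma 4 (Robust aggregation error).** For all $k$, we have $[\![v^{(k)}-a^{(k)}]\!]\le(1+\eta)G+\sigma_\eta$ and

$$[\![F(g^{(k)})-a^{(k)}]\!]\le(1+\eta)\sqrt\kappa\,G+2\sqrt\kappa\,\sigma_\eta+(1+\sqrt\kappa)c_k .$$

*Proof.* Write $v_i^{(k)}-a^{(k)}=H_i+Z_i$, where

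$$H_i=\sum_{j<k}w_{kj}(\nabla\mathcal L_i-\nabla V)(x^{(j)}),\qquad Z_i=\sum_{j<k}w_{kj}\big(\hat\nabla_i^{(j)}-\nabla\mathcal L_i(x^{(j)})\big).$$

We have $\bar H=0$. Assumption 2 and (6) give $[\![H]\!]\le(1+\eta)G$.

Given the server's initial draws, the weights are fixed. The gradient errors are martingale differences, and at each step they are conditionally independent across workers. Hence (6) gives $[\![Z]\!]\le\sigma_\eta$ and $[\![\bar Z]\!]\le\sigma_\eta/\sqrt m\le\sqrt\kappa\,\sigma_\eta$. This proves the first claim.

The honest average minimizes the mean squared distance to the honest vectors. Definition 2 therefore yields

$$[\![F(g^{(k)})-\bar g^{(k)}]\!]\le\sqrt\kappa\,[\![g^{(k)}-a^{(k)}]\!]\le\sqrt\kappa\big(c_k+(1+\eta)G+\sigma_\eta\big).$$

Adding $[\![\bar g^{(k)}-a^{(k)}]\!]\le c_k+[\![\bar Z]\!]$ proves the second claim. ∎

Now let $(X_s,P_s)$ solve (1) with the server's Brownian motion, starting from an independent draw of $\pi_{y,\tau}\otimes\mathcal N(0,\tau I)$. This process is used only in the analysis. It is stationary and independent of the times $s_k$, so every $X_{s_k}$ has law $\pi_{y,\tau}$. Put

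$$\Gamma=[\![\nabla V(X_0)]\!],\qquad e_k=[\![x^{(k)}-X_{s_k}]\!],\qquad S_k=\sum_{j<k}\eta e^{-(k-j)\eta/2}e_j .$$

**Lemma 5 (Momentum deviation).** For all $k$, we have $[\![a^{(k)}]\!]\le2\Gamma+LS_k$ and

$$\Big[\!\!\Big[a^{(k)}-\int_0^{s_k}\phi(s_k-r)\nabla V(X_r)\,dr\Big]\!\!\Big]\le LS_k+2\eta^{3/2}\big(\Gamma+\sqrt{Ld}\big).$$

*Proof.* Let $q(r)=\phi(s_k-r)\nabla V(X_r)$. By smoothness and (6),

$$\Big[\!\!\Big[a^{(k)}-\sum_{j<k}\eta q(s_j)\Big]\!\!\Big]\le LS_k,\qquad\Big[\!\!\Big[\sum_{j<k}\eta q(s_j)\Big]\!\!\Big]\le2\Gamma.$$

This proves the first claim. For the second, write

$$\sum_{j<k}\eta q(s_j)-\int_0^{s_k}q=\sum_{j<k}\Big(\eta q(s_j)-\int_{j\eta}^{(j+1)\eta}q\Big)-\int_{k\eta}^{s_k}q .$$

Given the path $X$ and the time $s_k$, the terms in parentheses are independent and centered. The $j$th term has second moment at most $\eta^2[\![q(s_j)-q(j\eta)]\!]^2$.

Stationarity of $P$ gives $[\![X_r-X_{r'}]\!]\le|r-r'|\sqrt{\tau d}$. Together with the kernel bounds, this implies

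$$[\![q(s_j)-q(j\eta)]\!]\le\eta e^{-(k-j-1)\eta/2}\big(\Gamma+L\sqrt{\tau d}\big).$$

The sum of the centered terms therefore has second moment at most $(1+\eta)\eta^3(\Gamma+\sqrt{Ld})^2$. The last integral has norm at most $\eta^2\Gamma$, because $\phi(s)\le s$. Finally, $\sqrt{1+\eta}+\sqrt\eta\le2$. ∎

**Lemma 6 (Accumulated error).** Under every Byzantine strategy,

$$e_K\le\frac{\tau}{1-7L\tau}\Big[(1+6\eta)\sqrt\kappa\,G+4\sqrt\kappa\,\sigma_\eta+9\eta^{3/2}\big(\Gamma+\sqrt{Ld}\big)\Big].$$

*Proof.* We first bound the transient term in (2). Lemma 1 with $\nu=p=\pi_{y,\tau}$ and $L'=8/(7\tau)$ gives $[\![X_0-y]\!]\le1.52\sqrt{\tau d}+\tau\Gamma$. Also, $\|I_s\|\le e^{-s/2}(1.22\|X_0-y\|+0.74\|P_0\|)$. Thus

$$[\![I_{s_k}]\!]\le3e^{-k\eta/2}\big(\sqrt{\tau d}+\tau\Gamma\big). \tag{7}$$

Define

$$\Xi=(1+6\eta)\sqrt\kappa\,G+4\sqrt\kappa\,\sigma_\eta+6\eta^{3/2}\big(\Gamma+\sqrt{Ld}\big),\qquad \bar e_k=\frac{\tau\Xi+3e^{-k\eta/4}(\sqrt{\tau d}+\tau\Gamma)}{1-7L\tau}.$$

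We prove $e_k\le\bar e_k$ by induction. Suppose that it holds at all indices below $k$, which is vacuous for $k=0$.

Since $\bar e_{j-l}\le e^{l\eta/4}\bar e_j$ and $\sum_{l\ge1}\eta e^{-l\eta/4}\le4$, we have $S_j\le4\bar e_j$ for all $j\le k$. The first claims of Lemmas 4 and 5 then give

$$[\![v^{(j)}]\!]\le B_j:=2\Gamma+2G+\sigma_\eta+4L\bar e_j\qquad(j\le k).$$

Note that $B_{j-1}\le1.14B_j$.

Next we bound the compression error. Let $\theta=(1-\alpha)^{R/2}$. The choice of $R$ and the fact that $n\ge3$ ensure

$$(1+\sqrt\kappa)\theta\le\eta^{3/2}/\sqrt n\le1/4 .$$

Applying Definition 3 to each of the $R$ messages gives

$$c_j\le\theta\,[\![v^{(j)}-g^{(j-1)}]\!]\le\theta(B_j+B_{j-1}+c_{j-1}).$$

As $c_0=0$ and $1+1.14(1+3\theta)\le3$, it follows that $c_j\le3\theta B_j$ for all $j\le k$. Using $\kappa\ge1/n$, we obtain

$$(1+\sqrt\kappa)c_k\le4\eta^{3/2}\Gamma+5\eta\sqrt\kappa\,G+2\sqrt\kappa\,\sigma_\eta+3L\bar e_k. \tag{8}$$

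Since $F(0)=0$, the formula in line 5 also holds for $x^{(0)}$. Subtracting (2) from it cancels the injected noise:

$$x^{(k)}-X_{s_k}=-I_{s_k}-\tau\Big(F(g^{(k)})-\int_0^{s_k}\phi(s_k-r)\nabla V(X_r)\,dr\Big).$$

Lemmas 4 and 5, with (7) and (8), now yield

$$e_k\le3e^{-k\eta/2}\big(\sqrt{\tau d}+\tau\Gamma\big)+\tau\Xi+7L\tau\,\bar e_k\le\bar e_k .$$

This completes the induction.

The choice of $K$ gives $e^{-K\eta/4}\le\eta^{3/2}\sqrt{L\tau}$. The transient part of the numerator of $\bar e_K$ is therefore at most $3\tau\eta^{3/2}(\sqrt{Ld}+\Gamma)$, which proves the lemma. ∎

### B. Proof of Theorem 1

Let $D_t=\mathrm{KL}(y^{(t)}\|\pi_{\tau_t})$. Data processing gives $D_0\le D_{\rm in}$. Throughout, $\mu\tau_t\le L\tau_t\le\beta\le1/100$ and $\eta\le\beta$.

Consider call $t$. Let $\hat X$ be its output and let $X=X_{s_K}$ be the coupled point. Given the past, $X$ has law $\pi_{y^{(t)},\tau_t}$, so Lemma 2 applies with $Y=y^{(t)}$. Lemmas 1 and 2(i) give

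$$\mathbb E\Gamma^2=\mathbb E\|\nabla V(X)\|^2\le4LD_t+2Ld .$$

Square the bound of Lemma 6, using $(p+q)^2\le(1+\beta)p^2+(1+1/\beta)q^2$ and $\frac{1+6\beta}{1-7\beta}\le1+14\beta$. Averaging over the past gives

$$\frac{\mathbb E\|\hat X-X\|^2}{\tau_t^2}\le(1+32\beta)\kappa G^2+\frac1\beta\Big[\frac{60\kappa\eta\sigma^2}b+300\eta^3L(4D_t+3d)\Big].$$

By the choice of $\eta$ and because $\varepsilon\le d$,

$$\mathbb E\|\hat X-X\|^2\le\tau_t^2(\mathcal E+\beta\mu D_t),\qquad\mathcal E:=(1+32\beta)\kappa G^2+\frac{\mu\varepsilon}2. \tag{9}$$

For $t<N$, Lemma 2(ii) and (9) give

$$D_{t+1}\le\big(1-(1-2\beta)\mu\tau_0\big)D_t+\frac{\tau_0\mathcal E}2 .$$

The choice of $N$ then yields $D_N\le\frac\varepsilon4+\frac{\mathcal E}{2\mu(1-2\beta)}$.

For $t\ge N$, Lemma 2(iii) and (9) give $D_{t+1}\le(1+\beta\mu\tau_t/2)D_t+\tau_t\mathcal E/2$. The variances in this phase sum to at most $2\tau_0$. Hence

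$$D_{N+J}\le e^{\beta^2}(D_N+\tau_0\mathcal E)\le e^{\beta^2}\Big(\frac\varepsilon4+(1+5\beta)\frac{\mathcal E}{2\mu}\Big).$$

Finally, $L\tau_{N+J}\le\beta\varepsilon/d$. Lemma 3 and $e^{\beta^2}/(1-4\beta)\le1+5\beta$ give

$$\mathrm{KL}(\hat y\|\pi)\le(1+5\beta)\Big(\frac\varepsilon4+(1+5\beta)\frac{\mathcal E}{2\mu}+3\beta\varepsilon\Big).$$

The coefficient of $\kappa G^2/(2\mu)$ is $(1+5\beta)^2(1+32\beta)\le1+100\beta=1+\lambda$. The coefficient of $\varepsilon$ is less than one. This proves (3).

There are $N+J=\widetilde O(L/(\lambda\mu))$ calls. Since $L\tau_t\ge\beta\varepsilon/(2d)$, each has $\widetilde O(1/\eta)$ steps. Substituting the value of $\eta$ gives (4). ∎

## Appendix B: Proof of Theorem 2

Both constructions use losses of the form $\frac\mu2\|x\|^2-ax_1$. If the honest average of the coefficients $a$ is $\bar a$, the target is

$$p_{\bar a}=\mathcal N\big((\bar a/\mu,0,\dots,0),\ I/\mu\big),$$

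and Assumption 1 holds.

### A. The heterogeneity term

We adapt the indistinguishability argument of [3], [4]. Give $f$ workers the coefficient $c$, another $f$ workers the coefficient $-c$, and the rest the coefficient $0$. Gradients are exact, and all workers follow the protocol. The output has the same law $\nu$ whichever of the first two groups is Byzantine.

In the two cases, the honest averages are $\pm\bar a$ with $\bar a=cf/m$. The heterogeneity is $c^2f(n-2f)/m^2$. Choose $c$ so that this equals $G^2$, which gives $\bar a^2=fG^2/(n-2f)$.

Since $\frac12\log(p_{\bar a}p_{-\bar a})=\log p_0-\bar a^2/(2\mu)$,

$$\varepsilon\ge\frac{\mathrm{KL}(\nu\|p_{\bar a})+\mathrm{KL}(\nu\|p_{-\bar a})}2=\mathrm{KL}(\nu\|p_0)+\frac{\bar a^2}{2\mu}\ge\frac f{n-2f}\,\frac{G^2}{2\mu}.$$

### B. The noise term

The usual contamination argument corrupts each worker independently. It exceeds the budget $f$ with a probability that does not vanish as $T$ grows, and this probability swamps a TV separation of order $T^{-1/2}$. We use an exact identity instead. It shows that a sampler which responds to a change in the data distribution must also respond to planted data.

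Fix $0\le M\le\sigma\sqrt{nT/f}$. For $\Lambda\in[0,f]$, give every worker the loss

$$\ell(x,\xi)=\frac\mu2\|x\|^2-M\xi x_1,\qquad\xi\sim\mathrm{Poisson}\big(\Lambda/(nT)\big).$$

The heterogeneity is zero, the gradient variance is $M^2\Lambda/(nT)\le\sigma^2$, and the target is $p_{M\Lambda/(nT)}$.

Let $E=\{x:x_1>Mf/(2nT\mu)\}$, and let $\omega(\Lambda)$ be the probability of $E$ under this target. Put $h=Mf/(nT\sqrt\mu)$, and let $\Phi$ be the standard normal distribution function. By its concavity on $[0,\infty)$,

$$\omega(f)-\omega(0)=2\Phi(h/2)-1\ge0.38\min\{1,h\}. \tag{10}$$

We may assume that all $nT$ samples are drawn in advance. They can be generated by placing a $\mathrm{Poisson}(\Lambda)$ number of tokens independently and uniformly in $nT$ cells, and reading off the counts. Let $\psi_k$ be the probability that the output lies in $E$ when exactly $k$ tokens are placed and all workers follow the protocol. This number does not depend on $\Lambda$. Define

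$$A_j(\Lambda)=\sum_{k\ge0}e^{-\Lambda}\frac{\Lambda^k}{k!}\,\psi_{k+j}.$$

Since $0\le\psi_k\le1$, termwise differentiation is valid and gives

$$A_j'=A_{j+1}-A_j. \tag{11}$$

For $j\le f$, the value $A_j(\Lambda)$ is an average over admissible attacks. To see this, place $j$ extra tokens independently of the data and condition on their positions. They belong to at most $f$ workers. Choose a set of $f$ workers containing these, and declare it Byzantine. Its members add the extra tokens to their samples and otherwise follow the protocol. The honest samples keep their law, and the target is unchanged.

If $\varepsilon_0$ denotes the worst-case TV error of the algorithm, it follows that

$$|A_j(\Lambda)-\omega(\Lambda)|\le\varepsilon_0\qquad(0\le j\le f,\ \ 0\le\Lambda\le f).$$

Sum (11) over $j<f$ and integrate over $[0,f]$:

$$f\big(\omega(f)-\omega(0)-2\varepsilon_0\big)\le\sum_{j<f}\big(A_j(f)-A_j(0)\big)=\int_0^f\big(A_f-A_0\big)\,d\Lambda\le2f\varepsilon_0 .$$

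Combining this with (10) gives $\varepsilon_0\ge0.095\min\{1,h\}$.

Taking $M=\sigma\sqrt{nT/f}$ gives $h=\sigma\sqrt{f/(n\mu T)}$, which is the TV claim. Pinsker's inequality then gives $\varepsilon\ge2\varepsilon_0^2\ge\frac1{60}\min\{1,h^2\}$, which completes (5).

Taking $M=\sigma$ instead makes the noise subexponential at scale $O(\sigma)$, uniformly in $T$. This gives the bound stated in Remark 2. ∎
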